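# Coresets for Monotonic Kernels by Averaging: Short Proofs for Logistic Regression, Sigmoid and More

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a small weighted subset of an input set $P\subset\mathbb R^d$ whose loss is within a factor $1\pm\varepsilon$ of the loss of $P$ for every query. Tolochinsky, Jubran and Feldman gave coresets for regularized monotonic functions of $p\cdot x$. We derive their three coreset theorems from one elementary averaging inequality. We give: (i) a two-step proof of their general theorem for bounded monotonic functions, and (ii) a proof of their guarantees for the sigmoid and logistic regression functions, for their own algorithm and with $d$ in place of $d^2$. The idea in (ii) is that the loss at a real query is exactly the average of the losses at nearby complex queries. No proof uses the sensitivity framework, symmetrization, nets or chaining, and (ii) does not use the VC-dimension.

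## 1 Introduction

A model that is expensive to train on a large dataset can be trained on a sample instead. The model is chosen after the sample is drawn, so the sample must be accurate for all models at once.

**Challenges.** For a single model, a Chernoff bound suffices. Two difficulties remain.

**(i) Infinitely many queries.** A union bound does not apply directly, and an $\varepsilon$-net of the queries adds a factor $\log(1/\varepsilon)$ to the sample size. This factor is usually removed by chaining.

**(ii) Unequal weights.** Non-uniform sampling reweights the losses, and so changes the family whose VC-dimension must be bounded.

### 1.1 Coresets

We consider losses of the form
$$c_k(p,x)=f(p\cdot x)+r(x),\qquad r(x)=g(\|x\|)/k,$$
where $f:\mathbb R\to(0,\infty)$ is non-decreasing, $g:[0,\infty)\to[0,\infty)$ and $k>0$. Tolochinsky, Jubran and Feldman [1] show that without the regularizer $r$, a coreset may have to contain every input point. Their main result is that with it, small coresets exist. It consists of a general theorem (Theorem 8 in the arXiv version) and guarantees for a specific sampling algorithm (Theorems 9 and 10).

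### 1.2 Our contribution

We write the loss of each query as an exact average of test functions. Jensen's inequality then bounds the errors of all queries in terms of a single random variable.

**(i)** For a bounded monotonic $f$, the test functions are indicators of level sets. This proves Theorem 8 of [1]; see Theorem 3.

**(ii)** For the sigmoid and logistic functions, the test functions are losses at complex queries. This proves Theorems 9 and 10 of [1]; see Theorems 4 and 5.

Apart from basic probability, the proof of (i) uses only the Sauer–Shelah lemma, and the proof of (ii) uses only the mean value property of holomorphic functions.

### 1.3 Related Work

The proof in [1] removes a sequence of $\mathcal L_\infty$ coresets to bound the sensitivities, and then applies the framework of [2, 3]. Its two applications also require several case analyses and a VC-dimension bound.

Samadian et al. [4] showed that uniform sampling suffices for regularized losses, using a short sensitivity bound and the same framework. Alishahi and Phillips [5] simplified the proof of the framework by integrating over level sets, an idea also used for kernels in [6]. Together, [4] and [5] give the simplest earlier route that we know. That route rests on the optimal bound for relative approximations [7, 8], whose proof uses symmetrization, chaining and a packing bound for VC classes. The authors of [5] also point out that the analysis in [1] overlooks challenge (ii). Recently, Alishahi et al. [9] obtained dimension-free bounds of $\tilde O(k/\varepsilon^2)$ for uniform and norm sampling, using Gaussian processes and metric entropy.

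Our Theorem 3 takes uniform sampling from [4] and level sets from [5, 6], and dispenses with [7, 8]. Our Lemma 2 is a special case of the PAC-Bayesian method [10, 11]. Nakakita [12] applied that method to logistic regression with real perturbations of the query, which leave a remainder that needs a separate Rademacher bound. Complex perturbations leave no remainder. The mean value property is a standard tool for random analytic functions [13], but we know of no earlier use of it for coresets.

### 1.4 Paper Organization

Section 2 states the averaging inequality. Section 3 treats bounded monotonic functions, and Section 4 treats the sigmoid and logistic regression functions. Appendices A–C contain the full proofs, and Appendix D states the two classical facts that they use.

## 2 Preliminaries

Throughout, $P\subset\mathbb R^d$ has $n\ge2$ points, $X\subseteq\mathbb R^d$ is the set of queries, and $\varepsilon,\delta\in(0,1)$.

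**Definition 1 ($\varepsilon$-coreset).** A set $Q\subseteq P$ with weights $u:Q\to[0,\infty)$ is an *$\varepsilon$-coreset* for $(P,X,c_k)$ if for every $x\in X$,
$$\Big|\sum_{q\in Q}u(q)c_k(q,x)-\sum_{p\in P}c_k(p,x)\Big|\le\varepsilon\sum_{p\in P}c_k(p,x).$$

The *ranges* of $(P,X,c_k)$ are the sets $\{p\in P: c_k(p,x)\le s\}$ with $x\in X$ and $s\ge0$. We denote the VC-dimension of this family by $d_{VC}$.

**Sampling.** Let $\pi$ be a positive probability distribution on $P$. A *sample of size $m$* consists of independent draws $q_1,\dots,q_m$ from $\pi$, where $q_j$ gets weight $1/(m\pi(q_j))$. The weights of repeated points are added. Put
$$w(p)=\frac1{n\pi(p)},\qquad W=\max_{p\in P}w(p).$$
The average and the sampling error of a function $h:P\to\mathbb R$ are
$$A(h)=\frac1n\sum_{p\in P}h(p),\qquad \Delta(h)=\frac1m\sum_{j=1}^m w(q_j)h(q_j)-A(h).$$
Write $f_x(p)=f(p\cdot x)$, and let $C(x)=A(f_x)+r(x)$ be the average loss. The sample is an $\varepsilon$-coreset exactly when
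$$|\Delta(f_x)+r(x)\Delta(1)|\le\varepsilon C(x)\qquad\text{for every }x\in X.\tag{1}$$

**Averaging.** The next lemma extends the union bound. It controls every average of test functions at once, at a price $L$ that measures how concentrated the average is.

**Lemma 2 (averaging inequality).** *Fix $M>0$, $\eta\in(0,1)$, a probability space $(\Theta,\gamma)$, and functions $h_\theta:P\to[-M,M]$ that are measurable in $\theta\in\Theta$. With probability at least $1-\delta$, for every $L\ge0$ and every probability measure $\rho\le e^L\gamma$,*
$$\Big|\Delta\Big(\int h_\theta\,d\rho\Big)\Big|\le\eta\int A(|h_\theta|)\,d\rho+\frac{MW}{\eta m}\Big(L+\ln\frac2\delta\Big).$$

## 3 Coresets for Monotonic Bounded Functions

**Intuition.** Up to scaling, $f_x$ is an average of indicators of its level sets. There are infinitely many queries, but at most $(n+1)^{d_{VC}}$ level sets. Lemma 2 therefore gives a small relative error plus a small additive error. The regularizer keeps $C(x)$ away from zero, so the additive error is also a relative one.

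**Theorem 3 (Theorem 8 of [1]).** *Let $f:\mathbb R\to(0,M]$ be non-decreasing. Suppose that $b:P\to(0,\infty)$ satisfies*
$$f(\|p\|z)+\frac{g(z)}k\le b(p)\Big(f(-\|p\|z)+\frac{g(z)}k\Big)\qquad\text{for all }p\in P,\ z>0.\tag{2}$$
*Let $b_{\max}=\max_p b(p)$, $B=Mb_{\max}/f(0)$ and $t=(1+B)\ln n$. Then, with probability at least $1-\delta$, a uniform sample of size*
$$m=\Big\lceil\frac{4B}{\varepsilon^2}\Big(d_{VC}\ln(n+1)+\ln\frac2\delta\Big)\Big\rceil\in O\Big(\frac t{\varepsilon^2}\Big(d_{VC}\ln t+\ln\frac1\delta\Big)\Big)$$
*is an $\varepsilon$-coreset for $(P,\mathbb R^d,c_k)$.*

**Discussion of Theorem 3.** The $O(\cdot)$ expression is the bound of [1], and the explicit size saves its factor $\ln t$. In [1], the factor $\ln n$ comes from a harmonic sum of sensitivities. Uniform sampling has no such sum, so we can spend this factor on counting the level sets directly.

## 4 Example Applications: Sigmoid and Logistic Regression

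Now let $P$ lie in the unit ball, let $r(x)=\|x\|^2/k$, and let $f$ be one of
$$\sigma(y)=\frac1{1+e^{-y}},\qquad \ell(y)=\ln(1+e^y).$$
We analyze the algorithm of [1], for any fixed value $c_0\ge1$ of its constant.

> **Algorithm 1** (Monotonic-Coreset$(P,k,m)$, from [1]).
> 1. Order the points so that $\|p_1\|\le\dots\le\|p_n\|$.
> 2. Set $a_i=c_0\sqrt k\,\|p_i\|+2$ and $T=\sum_{i=1}^n a_i/i$.
> 3. Return a sample of size $m$ from the distribution $\pi(p_i)=a_i/(iT)$.

For $m\le n$, the algorithm takes $O(nd+n\log n)$ time, using one binary search per draw. For larger $m$ one may simply keep $P$, although the guarantees below hold for such $m$ too.

**Overview of Theorems 4 and 5.** Let $z$ be uniform in the unit ball of $\mathbb C^d$ around $x$. Both functions are holomorphic near the real axis, so $f(p\cdot x)$ is exactly the mean of $f(p\cdot z)$. Moreover, $|f(p\cdot z)|\le6f(p\cdot x)$, so relative errors are preserved. The ball has radius $1$ whatever $\varepsilon$ is. Hence the price $L$, which comes from a ratio of volumes, depends on neither $\varepsilon$ nor $n$.

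In both theorems, $K$ is a constant that depends only on $c_0$.

**Theorem 4 (Theorem 9 of [1]).** *Let $f=\sigma$, $X=\mathbb R^d$, $k\ge5$ and $t=(1+k)\ln n$. If*
$$m\ge\frac{Kt}{\varepsilon^2}\Big(d\ln t+\ln\frac1\delta\Big),\tag{3}$$
*then, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-coreset for $(P,X,c_k)$.*

**Theorem 5 (Theorem 10 of [1]).** *Let $f=\ell$, $R>0$, $X=\{x:\|x\|\le R\}$, $k\ge\max\{5,R^{-4}\}$ and $t=R(1+Rk)\ln n$. If (3) holds, then, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-coreset for $(P,X,c_k)$.*

The statements in [1] have $d^2$ in place of $d$ in (3), and likewise define the logistic loss on the ball of radius $R$. Our lower bounds on $k$ make their assumption of a sufficiently large $k$ explicit. Some dependence on $R$ is needed, since $t\to0$ when $R\to0$ with $k$ fixed.

**Unbounded functions and queries.** The proof of Theorem 3 needs only the inequality $f(p\cdot x)\le B\,C(x)$. As in [4], this holds for $\sigma$ and $\ell$ on all of $\mathbb R^d$ with $B=\max\{8,2k\}$:

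- If $\|x\|\le1$, then $C(x)\ge f(-1)>1/4$, so $f(p\cdot x)\le2\le8C(x)$.
- If $\|x\|>1$, then $f(p\cdot x)\le1+\|x\|\le2kC(x)$.

The ranges are cut out by halfspaces, so $d_{VC}\le d+1$. Thus a uniform sample of size $O\big((1+k)\varepsilon^{-2}(d\ln n+\ln\frac1\delta)\big)$ works for both functions with no restriction on $x$.

## 5 Conclusion

The three coreset theorems of [1] follow from one averaging inequality, applied once to level sets and once to complex queries. Our aim was simplicity, and we do not recover the dimension-free bounds of [9]. It would be interesting to obtain those from another choice of test functions.

## A The Averaging Inequality

**Proof of Lemma 2.** Put $\lambda=\eta m/(MW)$ and fix $\theta$. The independent variables $Z_j=\frac\lambda m w(q_j)h_\theta(q_j)$ lie in $[-\eta,\eta]$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\pm Z_j}\le\exp\big(\pm\mathbb EZ_j+\eta\,\mathbb E|Z_j|\big)=\exp\Big(\frac\lambda m\big(\pm A(h_\theta)+\eta A(|h_\theta|)\big)\Big).$$
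Multiplying over $j$ and adding the bounds for the two signs gives
$$\mathbb E\,e^{Y_\theta}\le2,\qquad\text{where }Y_\theta=\lambda\big(|\Delta(h_\theta)|-\eta A(|h_\theta|)\big).$$
By Markov's inequality, $\int e^{Y_\theta}d\gamma\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $\rho\le e^L\gamma$,
$$\int Y_\theta\,d\rho\le\ln\int e^{Y_\theta}d\rho\le L+\ln\frac2\delta.$$
Divide by $\lambda$, and note that $|\Delta(\int h_\theta\,d\rho)|\le\int|\Delta(h_\theta)|\,d\rho$ because $\Delta$ is linear. ∎

## B Bounded Monotonic Functions

**Proof of Theorem 3.** *Step 1: the average loss is never small.* By (2) and monotonicity, $b(p)\ge1$. For $x\ne0$, apply (2) with $z=\|x\|$ to get
$$c_k(p,x)\ge f(-\|p\|\|x\|)+r(x)\ge\frac{f(\|p\|\|x\|)+r(x)}{b(p)}\ge\frac{f(0)}{b_{\max}}.$$
The same lower bound holds at $x=0$, since $c_k(p,0)\ge f(0)$. Hence $C(x)\ge M/B$, and so
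$$f(p\cdot x)\le B\,C(x)\qquad\text{for all }p\in P,\ x\in\mathbb R^d.\tag{4}$$

*Step 2: averaging over level sets.* Let $\Theta$ be the family of sets $\{p\in P:f(p\cdot x)>s\}$ with $x\in\mathbb R^d$ and $s\ge0$. Each is the complement of a range, so the Sauer–Shelah lemma gives $|\Theta|\le e^L$ for $L=d_{VC}\ln(n+1)$. Let $\gamma$ be uniform on $\Theta$. Then every probability measure $\rho$ on $\Theta$ satisfies $\rho\le e^L\gamma$. Apply Lemma 2 to the indicators $\mathbf 1_S$, $S\in\Theta$, with $\eta=\varepsilon/2$. These are bounded by $1$, and $W=1$.

Given $x$, let $\rho$ be the distribution of $\{p:f(p\cdot x)>s\}$ for $s$ uniform in $[0,B\,C(x)]$. By (4), $f_x=B\,C(x)\int\mathbf 1_S\,d\rho(S)$. On the event of Lemma 2, therefore,
$$|\Delta(f_x)|\le\frac\varepsilon2A(f_x)+B\,C(x)\,\frac{2\,(L+\ln(2/\delta))}{\varepsilon m}\le\varepsilon C(x).$$
A uniform sample has $\Delta(1)=0$, so this is (1). The asymptotic form of $m$ follows from $d_{VC}\ge1$, $\ln(n+1)\le2\ln n$ and $t\ge2\ln2>1$. ∎

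## C Sigmoid and Logistic Regression

In this appendix, $P$, $f$, $r$, $X$ and $k$ are as in Theorem 4 or Theorem 5. In both cases $f(-1)>1/4$.

### C.1 Technical Claims

On the strip $|\operatorname{Im}\zeta|<\pi/2$ we have $\operatorname{Re}e^{\pm\zeta}>0$. Hence $\sigma$ and $\ell$ are holomorphic there, using the principal logarithm for $\ell$.

**Lemma 6.** *If $y\in\mathbb R$, $\zeta\in\mathbb C$ and $|\zeta|\le1$, then $|f(y+\zeta)|\le6f(y)$.*

**Proof.** Taking the real part gives
$$|1+e^{-y-\zeta}|\ge1+e^{-y}\,\frac{\cos1}{e}\ge\frac{1+e^{-y}}6,$$
which is the claim for $\sigma$. The claim for $\ell$ follows, since $\ell(y+\zeta)=\int_{-\infty}^y\sigma(s+\zeta)\,ds$. ∎

The next lemma holds for any sampling distribution.

**Lemma 7.** *Suppose that $f(p\cdot x)\le M$ and $W\cdot(1+r(x))\le\Lambda\,C(x)$ for all $p\in P$ and $x\in X$. Put $J=3d\ln k+\ln(2/\delta)$. Then a sample of size $m\ge576\,M\Lambda J/\varepsilon^2$ is an $\varepsilon$-coreset with probability at least $1-\delta$.*

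**Proof.** *Test functions.* For $z\in\mathbb C^d$ write $p\cdot z=\sum_i p^{(i)}z^{(i)}$. Let $h_z(p)=\operatorname{Re}f(p\cdot z)$ if $z$ is within distance $1$ of $X$, and let $h_z=0$ otherwise. Since $\|p\|\le1$, Lemma 6 gives
$$|h_z|\le6f_x\le6M\qquad\text{whenever }x\in X\text{ and }\|z-x\|\le1.$$
For $x\in X$, let $\rho_x$ be uniform on the unit ball of $\mathbb C^d$ around $x$. Under $\rho_x$, the number $p\cdot(z-x)$ lies in the unit disc, and its distribution is invariant under rotations. The mean value property thus gives
$$f_x=\int h_z\,d\rho_x(z).$$

*Reference measure.* Let $U_j$ be uniform on the ball of radius $2^j$ around the origin of $\mathbb C^d$, and let $\gamma=\sum_{j\ge1}2^{-j}U_j$. Given $x$, take the least $j\ge1$ with $2^j\ge1+\|x\|$. Comparing volumes in real dimension $2d$ gives $\rho_x\le2^{2dj}U_j\le2^{3dj}\gamma$. Also,
$$2^j\le2+2\|x\|\le k+\|x\|^2\le ke^{r(x)}.$$
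Hence $\rho_x\le e^L\gamma$ for $L=3d(\ln k+r(x))$, and $L+\ln(2/\delta)\le J\cdot(1+r(x))$.

*Conclusion.* Apply Lemma 2 with the bound $6M$ and with $\eta=\varepsilon/24$, so that $m\ge M\Lambda J/\eta^2$. With probability at least $1-\delta$, every $x\in X$ satisfies
$$|\Delta(f_x)|\le6\eta A(f_x)+\frac{6MWJ\,(1+r(x))}{\eta m}\le12\eta\,C(x)=\frac\varepsilon2C(x).$$
At $x=0$ the function $f_x$ is the constant $f(0)=C(0)$, so $|\Delta(1)|\le\varepsilon/2$. Since $r(x)\le C(x)$, inequality (1) follows. ∎

It remains to bound the weights of Algorithm 1. As in [1], we compare each point with the points that precede it. Put $a=c_0\sqrt k+2$ and $H_n=\sum_{i\le n}1/i$.

**Lemma 8.** *For Algorithm 1, $W\le aH_n$, and $W\le a^2H_n\,C(x)$ for every $x$.*

**Proof.** We have $w(p_i)=iT/(na_i)\le T\le aH_n$, which is the first bound. Next, $C(x)\ge i/(na_i^2)$ for every $i$:

- If $\|p_i\|\|x\|\le1$, then each of $p_1,\dots,p_i$ has loss at least $f(-1)>1/4\ge1/a_i^2$.
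- Otherwise, $C(x)\ge r(x)>1/(k\|p_i\|^2)\ge1/a_i^2$.

Hence $w(p_i)\le Ta_i\,C(x)\le a^2H_n\,C(x)$. ∎

### C.2 Proofs of the Main Claims

**Proof of Theorems 4 and 5.** In both theorems $t\ge\sqrt k\ln n$; for Theorem 5 this uses $R^2k\ge\sqrt k$. Since $k\ge5$ and $n\ge2$, it follows that $\ln k\le4\ln t$. Thus $J=O(d\ln t+\ln\frac1\delta)$, and it suffices to satisfy the hypotheses of Lemma 7 with $M\Lambda=O(t)$.

By Lemma 8 and $r(x)\le C(x)$, we may always take $\Lambda=2a^2H_n=O(k\ln n)$.

- For $f=\sigma$, take $M=1$. Then $M\Lambda=O(t)$.
- For $f=\ell$ and $R\ge1$, take $M=1+R$. Then $M\Lambda=O(Rk\ln n)=O(t)$.
- For $f=\ell$ and $R<1$, take $M=2$. Here $C(x)\ge\frac14+r(x)$ on $X$, so the first bound of Lemma 8 allows the choice $\Lambda=4aH_n$. Then $M\Lambda=O(\sqrt k\ln n)=O(t)$.

All implied constants depend only on $c_0$. ∎

## D Known Results

**Sauer–Shelah lemma [14].** A family of subsets of an $n$-element set with VC-dimension $D$ has at most $\sum_{i\le D}\binom ni\le(n+1)^D$ members.

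**Mean value property.** If $f$ is holomorphic on a neighborhood of the closed disc of radius $s$ around $y$, then $f(y)=\frac1{2\pi}\int_0^{2\pi}f(y+se^{\mathrm i\varphi})\,d\varphi$.
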